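# Pure Equilibria of Posetal Games: Exact Existence Guarantees under Coupling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a posetal game, each player ranks its cost metrics by a partial order. Zanardi et al. proposed two sufficient conditions for a finite game of this kind to have a pure Nash equilibrium. We replace them with a characterization. We consider *coupling rules*: hypotheses that restrict the effects of profitable deviations, but never exclude one that raises no joint metric. A scale-invariant rule guarantees a pure equilibrium in all finite games if and only if one list of nonnegative weighted sums of the metrics is a lexicographic potential for all of them. The guarantee then extends to compact action sets with lower semicontinuous metrics. For rules given by exchange rates between the players' total costs, the exact threshold is spectral radius one, and players may have opposite priorities. We also show that the earlier conditions need a repair, and we recover the repaired theorem as a special case.

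## I. Introduction

A vehicle at an intersection has several things to care about, and they are not equally important. A partial order on its metrics records this without forcing a designer to put a price on a collision. The other vehicles have orders of their own. Before relying on a game-theoretic planner, one would like to know that some joint plan leaves nobody with a reason to deviate.

Two things make such a promise hard to give. First, it has to be made at design time, when the priorities are known but the scenario is not. Second, a maneuver that improves one metric usually worsens another, often for somebody else. A useful hypothesis must therefore cover a whole class of games and must tolerate trade-offs. Within a broad family of such hypotheses, we determine exactly which ones suffice.

### A. Related Work

Posetal games were introduced by Zanardi et al. [1], building on rulebooks [2] and on urban driving games with lexicographic preferences [3]. The existence theorem of [1] concerns finite games. It asks that incomparable metrics be *jointly communal* and that no two players rank two joint metrics in opposite ways. The idea of building an ordered potential from sums of the players' metrics comes from [1], [3].

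Later work treats the computation of equilibria for totally ordered objectives [4], [5] and the derivation of posetal preferences from legal guidelines [6]. For co-design games, [7] and [8] obtain equilibria from poset-valued potentials when each quantity of interest is set by a single player. Existence in an individual finite game is studied through best-response maps in [9]. We know of no earlier necessary and sufficient condition for an existence guarantee in posetal games.

Exact guarantees are known for some classes of scalar games. Our main theorem is close in spirit to the necessity of potentials in cost sharing [10] and to the characterization for weighted congestion games [11]. Small-gain conditions have been used to certify contraction in differentiable games [12], whereas ours involves neither smoothness nor convexity.

We borrow several classical tools: potentials [13], lexicographic separation [14], the matrix description of term orders [15], chordless cycles in a cube [16], and policy improvement [17]. Spectral radii of nonnegative matrices with independently chosen rows are studied in [18].

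### B. Statement of Contribution

We fix the players and their priorities, and describe what is known about their interaction by a coupling rule (Def. 6). Our contributions are the following.

- A coupling rule guarantees pure equilibria in finite games exactly when it excludes improvement cycles. For a scale-invariant rule, this is equivalent to a linear lexicographic potential, and to existence in all compact games with lower semicontinuous metrics (Thm. 8).
- For rules given by exchange rates (Def. 10), we find the exact spectral threshold, which a linear program decides (Thm. 11). Neither condition of [1] is required.
- We give a counterexample to the theorem of [1] as stated (Ex. 5). We prove its repaired form for compact games, with a Pareto optimal equilibrium (Cor. 12). When each player's metrics move in the same direction as the corresponding totals under its own deviations, we determine exactly which pairs of joint metrics need to be jointly communal (Cor. 13).

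*Manuscript organization:* Sec. II fixes the model and reviews the earlier theorem. Sec. III proves the characterization and its consequences. Sec. IV applies them to trajectory games.

## II. Preliminaries

### A. Priorities and games

**Definition 1** (Priority profile). A *priority profile* consists of a finite set of players $\mathcal A$, a finite set of labels $K$, and for each player a nonempty set $K_i\subseteq K$ with a strict partial order $>_i$. We read $k>_i l$ as "$k$ has priority over $l$". Every label has a nonempty set of *holders* $\mathcal A^k=\{i:k\in K_i\}$ and is declared *joint* or *personal*. A personal label has exactly one holder.

Thus the travel times of two vehicles carry different personal labels, while "collision" is one joint label. The priority profile is fixed from now on. Let $d=\sum_i|K_i|$. A vector $v\in\mathbb R^d$ has one coordinate $v_i^k$ for each $i$ and $k\in K_i$, and the unit vectors are $e_i^k$. A coordinate is joint or personal according to its label.

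**Definition 2** (Improving vector). A vector $v$ is *improving for $i$* if $(v_i^k)_{k\in K_i}\ne0$ and, whenever $v_i^l>0$, there is $k>_i l$ with $v_i^k<0$.

This is the strict preference of [1], [2], written in terms of the change in the metrics.

**Lemma 3.** Take a nonempty finite family of vectors that are improving for $i$. Let $T\subseteq K_i$ be the set of labels $k$ such that some member is nonzero at $(i,k)$. The sum of the family is negative at $(i,k)$ for every maximal $k\in T$, and it is improving for $i$.

*Proof.* At a maximal $k\in T$, no member is positive and some member is nonzero, so the sum is negative. A label of $i$ at which the sum is positive therefore belongs to $T$ without being maximal. It lies below a maximal element of $T$. ∎

In particular, such a sum is never zero, and $v$ and $-v$ are never both improving for the same player.

**Definition 4** (Posetal game). A *game* consists of nonempty action sets $\Gamma_i$ and a map $m:\Gamma=\prod_i\Gamma_i\to\mathbb R_{\ge0}^d$, where the metric $m_i^k$ depends only on $\gamma_i$ if $k$ is personal. The game is *finite* if $\Gamma$ is finite. It is *compact* if every $\Gamma_i$ is a compact space and every metric is lower semicontinuous on $\Gamma$.

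A *deviation* of player $i$ is a change $\gamma\to\gamma'$ of the action of $i$ alone. Its *effect* is $v=m(\gamma')-m(\gamma)$, and it is *profitable* if $v$ is improving for $i$. The effect then belongs to

$$I_i=\{v: v\text{ is improving for }i\text{ and zero on the other players' personal coordinates}\}.$$

A *Nash equilibrium* (NE) is a profile with no profitable deviation. This is the pure weak NE of [1]. An *improvement cycle* is a nonempty closed sequence of profitable deviations.

A profile is *Pareto optimal* if no other profile is strictly preferred by some player while every player either strictly prefers it or keeps the same metric values. A Pareto optimal NE is in particular admissible in the sense of [1].

For a vector $v$, we write its *totals* as

$$V^k=\sum_{j\in\mathcal A^k}v_j^k,\qquad V_{-i}^k=\sum_{j\in\mathcal A^k\setminus\{i\}}v_j^k .$$

### B. The earlier existence conditions

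Following the verbal definition in [1], a pair of labels $(k,l)$ is *jointly communal* if every deviation of every holder $i$ of $k$ satisfies

$$v_i^k<0\ \Longrightarrow\ V_{-i}^l\le0. \tag{1}$$

The displayed definition in [1] includes the deviator in the sum:

$$v_i^k<0\ \Longrightarrow\ V^l\le0. \tag{2}$$

The theorem of [1] asserts that a finite game has an NE under two conditions:

- **(Z1)** Metrics that are incomparable in the union of the players' posets are jointly communal.
- **(Z2)** No two players rank two joint labels in opposite ways.

With (2), matching pennies with a single label satisfies both conditions, since its total cost is constant. We therefore read (Z1) with (1). The proof in [1] keeps the metrics of different players distinct in the union, so that they are incomparable. Under this reading, (Z1) gives (1) for all pairs of labels. Even then, (Z2) is too weak.

**Example 5** (Cyclic priorities). Index three players and three joint labels by $\mathbb Z_3$. Everyone holds all labels, and the only priority of player $t$ is $t>_t t+1$. Actions are bits. Let $f^t=1$ if $\gamma_t=\gamma_{t-1}$ and $f^t=0$ otherwise, and set

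$$m_t^t=m_{t-1}^t=f^t,\qquad m_{t+1}^t=1-f^t .$$

Each pair of labels is ranked by just one player, so (Z2) holds. For $i\in\{l,l-1\}$, the other players' metrics with label $l$ sum to one. Player $l+1$ does not affect $f^l$. Hence $V_{-i}^l=0$ for every deviation, and (1) holds for all pairs.

Among three bits two are equal, so every profile has some $f^t=1$. By flipping its bit, player $t$ lowers $m_t^t$ and leaves $m_t^{t-1}$ unchanged. Its remaining metric has lower priority than $m_t^t$. The deviation is profitable, so there is no NE.

## III. Existence of Pure Equilibria

### A. Coupling rules

Conditions such as (1) help because they limit the damage that a profitable deviation can do. We make this the definition.

**Definition 6** (Coupling rule). A vector is *harmless* if none of its joint coordinates is positive. A *coupling rule* $\mathcal C$ is a family of sets $C_i\subseteq I_i$ such that $C_i$ contains all harmless vectors of $I_i$. It is *scale-invariant* if each $C_i$ is closed under multiplication by positive numbers. A game *obeys* $\mathcal C$ if the effect of every profitable deviation of every player $i$ lies in $C_i$.

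The sets $C_i$ need not be convex or closed. They always contain $-e_i^k$ for $k\in K_i$. Imposing (1) on the profitable deviations, for any chosen pairs of labels, is one example of a scale-invariant rule.

### B. From a cycle to a game without equilibria

A game with an improvement cycle may have an equilibrium elsewhere. The next lemma builds a game in which every profile leads into the cycle. Some care is needed because personal metrics cannot be chosen freely away from the cycle.

**Lemma 7** (Trapping). Let $u(s)\in I_{i(s)}$, $s\in\mathbb Z_L$, be vectors with sum zero, where $i(s)\ne i(s+1)$ for all $s$. Let $n_i$ be the number of indices with $i(s)=i$. There is a finite game without an NE, in which player $i$ has $\max\{1,2n_i\}$ actions, with the following properties.

1. The effect of any deviation either equals some $\pm u(s)$, or has joint coordinates that are all negative, all zero, or all positive.
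2. The game obeys every coupling rule with $u(s)\in C_{i(s)}$ for all $s$.

*Proof.* We construct a cycle of profiles, define the metrics, and then examine the deviations.

*1) The cycle.* Repeat the sequence twice, so that its indices lie in $\mathbb Z_{2L}$. A player with $n_i>0$ receives the action set $\mathbb Z_{2n_i}$, and every other player the single action $0$. Start at $z(0)=0$, and obtain $z(s+1)$ from $z(s)$ by adding one to the action of $i(s)$. This path closes after $2L$ steps. Let $Z$ be its set of profiles.

Two distinct indices are joined by a stretch of $r$ consecutive steps with $1\le r\le L$. Player $i$ moves at most $n_i$ times in this stretch, so every player who moves has different actions at its two ends. If $r\ge2$, at least two players move. Thus the $z(s)$ are distinct, and only consecutive ones are related by a deviation.

*2) The metrics.* Put $m(z(s))=\sum_{0\le r<s}u(r)$, which is consistent around the cycle because the vectors sum to zero.

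A personal coordinate of $i$ changes only at steps of $i$. The profiles of $Z$ in which $i$ plays a given action form one nonempty stretch without a step of $i$. On $Z$, this coordinate is therefore a function of $\gamma_i$. We use the same function on all of $\Gamma$.

Let $\delta(\gamma)$ be the least number of players who must change action to bring $\gamma$ into $Z$. Choose $H$ larger than the absolute value of every coordinate of every $m(z(s))$. For $\gamma\notin Z$, set all joint coordinates equal to $H\delta(\gamma)$. Finally, add $H$ to all metrics to make them nonnegative.

A deviation within $Z$ has effect $\pm u(s)$ and is made by $i(s)$. In any other deviation, every joint coordinate of the effect has the sign of the change in $\delta$. This proves property 1.

*3) Every deviation that lowers $\delta$ is profitable.* Let $i$ be the deviator, so $n_i>0$. Let $U$ be the set of personal labels of $i$ with no joint label above them. Any label above a member of $U$ is also in $U$.

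Suppose some $u(s)$ with $i(s)=i$ is nonzero at a label of $U$, and choose a maximal label $k\in U$ for which this happens. By Lemma 3, the vectors of player $i$ have a negative sum at $(i,k)$. The vectors of the other players vanish there. This contradicts $\sum_su(s)=0$.

Hence the metrics with labels in $U$ are constant. Since some $u(s)$ is improving for $i$, we have $U\ne K_i$, so $i$ holds a joint label. A deviation that lowers $\delta$ strictly lowers every joint metric. Any metric of $i$ that it raises is personal with a label outside $U$, and so lies below a joint metric. The deviation is therefore profitable.

*4) Conclusion.* At $z(s)$, the move to $z(s+1)$ is profitable. Outside $Z$, some player can lower $\delta$. So there is no NE.

The reverse of a profitable deviation is not profitable. Thus a profitable deviation either is a forward step of the cycle, or has an endpoint outside $Z$ and does not raise $\delta$. Its effect is $u(s)$ in the first case and harmless in the second. This proves property 2. ∎

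### C. The characterization

We write $x<_{\rm lex}0$ if $x$ is nonzero and its first nonzero entry is negative.

**Theorem 8** (Existence of pure NE). For any coupling rule $\mathcal C$, the following are equivalent.

- **(a)** Every finite game obeying $\mathcal C$ has an NE.
- **(b)** No game obeying $\mathcal C$ has an improvement cycle.

If $\mathcal C$ is scale-invariant, they are also equivalent to each of the following.

- **(c)** No nonempty finite sum of vectors from $\bigcup_iC_i$ is nonnegative in every coordinate.
- **(d)** There is an invertible $d\times d$ matrix $W$ with nonnegative entries such that $Wv<_{\rm lex}0$ for all $v\in\bigcup_iC_i$.
- **(e)** Every compact game obeying $\mathcal C$ has an NE.

If a scale-invariant rule fails these conditions, it is obeyed by a game with no NE and at most $2d$ actions per player.

*Proof.* We first treat (a) and (b), and then prove (a) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a).

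*(a) ⇔ (b).* In a finite game without improvement cycles, every sequence of profitable deviations terminates, so there is an NE. Conversely, suppose that a game obeying $\mathcal C$ has an improvement cycle, and take a shortest one. Consecutive deviators are distinct, since Lemma 3 would otherwise merge two steps into one. The effects belong to the deviators' sets $C_i$ and sum to zero. Lemma 7 shows that (a) fails.

*(a) ⇒ (c).* Suppose that a sum as in (c) is nonnegative. Adding positive multiples of the vectors $-e_i^k$ where needed, we make it zero. Thus $0$ is in the convex hull of $\bigcup_iC_i$. By Carathéodory's theorem and scale invariance, some nonempty family of at most $d+1$ vectors from $\bigcup_iC_i$ sums to zero.

Assign each vector to a player whose set contains it. By Lemma 3, at least two players occur, so none has more than $d$ vectors. Replace vectors by their two halves until every player who occurs has exactly $d$. List the vectors by letting these players take turns in a fixed order. Lemma 7 gives a game obeying $\mathcal C$ with no NE and at most $2d$ actions per player. This also proves the last assertion of the theorem.

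*(c) ⇒ (d).* Let $S$ be the set of nonempty finite sums of vectors from $\bigcup_iC_i$. It is convex and does not contain $0$.

Put $X_0=\mathbb R^d$. For $r=1,\dots,d$, the convex set $S\cap X_{r-1}$ misses the origin. By finite-dimensional separation, there is a nonzero linear functional $w_r$ on $X_{r-1}$ that is nonpositive on this set (any nonzero functional if the set is empty). Let $X_r\subset X_{r-1}$ be its kernel, and extend $w_r$ linearly to $\mathbb R^d$.

Since $X_d=\{0\}$, the matrix $W$ with rows $w_1,\dots,w_d$ is invertible. If $v\in S$ and the first nonzero entry of $Wv$ is the $r$-th, then $v\in S\cap X_{r-1}$, so that entry is negative.

It remains to make $W$ nonnegative. Since $-e_i^k\in S$, the first nonzero entry of every column is positive. In particular, the first row is nonnegative. For $r=2,\dots,d$ in turn, add to row $r$ a large multiple of the sum of the preceding rows. Those rows are already nonnegative, and every negative entry of row $r$ has a positive entry above it, so row $r$ becomes nonnegative. These operations preserve invertibility and the first nonzero entry of every $Wv$.

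*(d) ⇒ (e).* Let $\mathsf{Pot}=Wm$. Its components are lower semicontinuous because $W$ is nonnegative. Minimize the first component over $\Gamma$, the second over the minimizers of the first, and so on. Each set of minimizers is nonempty and compact. We obtain a lexicographic minimizer $\gamma^\star$ of $\mathsf{Pot}$. A profitable deviation would lower $\mathsf{Pot}$ lexicographically, so $\gamma^\star$ is an NE.

*(e) ⇒ (a).* A finite game is compact in the discrete topology. ∎

Thus any existence theorem whose hypothesis is a scale-invariant coupling rule can be proved with weighted sums of the metrics. The weights depend on the rule alone, so they can be chosen before the scenario is known.

**Corollary 9** (Efficiency). Let $\mathcal C$ be scale-invariant and satisfy the conditions of Thm. 8. Suppose that each $C_i$ contains every vector that is improving for $i$ and zero on all coordinates of the other players. Then every compact game obeying $\mathcal C$ has a Pareto optimal NE.

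*Proof.* Take $\gamma^\star$ as above, and suppose that $\gamma$ dominates it. Split $m(\gamma)-m(\gamma^\star)$ into one vector per player, supported on that player's coordinates. The vector of player $i$ is zero or belongs to $C_i$, and not all of these vectors are zero. Hence $\mathsf{Pot}(\gamma)-\mathsf{Pot}(\gamma^\star)<_{\rm lex}0$, a contradiction. ∎

### D. Exchange rates

We now make the criterion explicit for rules that bound trade-offs between totals. Write $k\rhd_i l$ if $k\in K_i$ and either $k>_i l$ or $l$ is a joint label outside $K_i$. These are the cases in which player $i$ is willing to give up $l$ for the sake of $k$.

Let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and set $\infty\cdot0=0$.

**Definition 10** (Rate table). A *rate table* consists of numbers $g_i(k,l)\in[0,\infty]$, for $i\in\mathcal A$ and $k,l\in K$, such that $g_i(k,l)=0$ unless $k\rhd_i l$, and $g_i(k,l)=\infty$ if $k>_i l$ and $l$ is personal. The rule $\mathcal C(g)$ allows player $i$ those $v\in I_i$ whose totals are not all zero and satisfy

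$$V^l\le\sum_{k\in K}g_i(k,l)\,(V^k)^-\qquad\text{for all }l\in K. \tag{3}$$

Each unit saved in total on $k$ may thus cost up to $g_i(k,l)$ units of $l$. Rate zero plays the role of joint communality, and rate $\infty$ leaves the size of the trade unrestricted.

This is a scale-invariant coupling rule. Indeed, let $v\in I_i$ be harmless. Then $v_i^k<0$ implies $V^k<0$, so some total is nonzero. Only a personal label $l$ of $i$ can have $V^l>0$. In that case some $k>_i l$ has $V^k<0$, and the right side of (3) is infinite.

Let $D(g)$ be the directed graph on $K$ with an arc $k\to l$ whenever some $g_i(k,l)$ is positive. It has no loops. Write $k\sim l$ if $k$ and $l$ lie in the same strongly connected component.

A *selection matrix* is a $K\times K$ matrix $A$ with finite nonnegative entries such that every $k$ has a holder $\sigma(k)$ with $A_{kl}\le g_{\sigma(k)}(k,l)$ for all $l$. We denote its spectral radius by $\rho(A)$.

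**Theorem 11** (Spectral threshold). For a rate table $g$, the following are equivalent.

- **(i)** Every finite game obeying $\mathcal C(g)$ has an NE.
- **(ii)** Every compact game obeying $\mathcal C(g)$ has an NE.
- **(iii)** Every selection matrix has $\rho(A)<1$.
- **(iv)** There are real numbers $\lambda_k>0$ such that

$$\sum_{l\sim k}g_i(k,l)\,\lambda_l<\lambda_k\qquad\text{for all }i\in\mathcal A,\ k\in K. \tag{4}$$

*Proof.* Thm. 8 gives (i) ⇔ (ii).

*(i) ⇒ (iii).* Suppose that a selection matrix has $\rho(A)\ge1$. By the Perron–Frobenius theorem, there is a nonzero row vector $y\ge0$ with $yA=\rho(A)y$. Define

$$\bar e^{\,k}=\frac1{|\mathcal A^k|}\sum_{j\in\mathcal A^k}e_j^k,\qquad u(k)=-\bar e^{\,k}+\sum_lA_{kl}\,\bar e^{\,l}.$$

Let $i=\sigma(k)$. If $A_{kl}>0$, then $k\rhd_i l$. So $l\ne k$, the label $l$ is not personal to another player, and $k>_i l$ if $i$ holds $l$. Hence $u(k)\in I_i$. Its totals are $-1$ at $k$ and $A_{kl}$ at $l\neq k$, so the rule allows it. However,

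$$\sum_{k:\,y_k>0}y_k\,u(k)=(\rho(A)-1)\sum_ky_k\,\bar e^{\,k}\ge0 .$$

This violates condition (c) of Thm. 8.

*(iii) ⇒ (iv).* All rates within a component are finite. Otherwise, an arc of infinite rate lies on a simple cycle of $D(g)$. There are then selection matrices supported on this cycle, with the entry on that arc arbitrarily large and the other entries fixed and positive. Their spectral radius is the geometric mean of these entries, which contradicts (iii).

For a choice $\sigma$ of one holder per label, let $A_\sigma$ have entries $g_{\sigma(k)}(k,l)$ for $k\sim l$ and zero elsewhere. It is a selection matrix, so

$$\lambda^\sigma=(\mathrm{Id}-A_\sigma)^{-1}\mathbf 1=\sum_{n\ge0}A_\sigma^n\mathbf 1\ge\mathbf 1 .$$

Choose $\sigma$ to maximize the sum of the entries of $\lambda^\sigma$, and put $\lambda=\lambda^\sigma$. Suppose that (4) fails for some $i$ and $k$. Then $i$ holds $k$, as the left side would otherwise be zero. Let $\tau$ agree with $\sigma$ except that $\tau(k)=i$. The vector $\eta=\mathbf 1+A_\tau\lambda-\lambda$ is at least one at $k$ and zero elsewhere. Therefore

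$$\lambda^\tau-\lambda=(\mathrm{Id}-A_\tau)^{-1}\eta\ge\eta,$$

contrary to the choice of $\sigma$.

*(iv) ⇒ (i).* List the components as $Q_1,\dots,Q_p$ so that no arc leads to an earlier component, and define

$$\mathsf{Pot}_r=\sum_{k\in Q_r}\lambda_k\sum_{j\in\mathcal A^k}m_j^k,\qquad r=1,\dots,p .$$

Consider a profitable deviation of $i$, and let $Q=Q_r$ be the first component with a nonzero total. The earlier entries of $\mathsf{Pot}$ do not change.

For $l\in Q$, the terms of (3) with $k\notin Q$ vanish: earlier components have $V^k=0$, and later ones have $g_i(k,l)=0$. Thus

$$(V^l)^+\le\sum_{k\in Q}g_i(k,l)(V^k)^-\qquad(l\in Q).$$

In particular, some $k\in Q$ has $V^k<0$. By (4), the change in $\mathsf{Pot}_r$ is

$$\sum_{l\in Q}\lambda_lV^l\le\sum_{k\in Q}(V^k)^-\Big(\sum_{l\in Q}g_i(k,l)\lambda_l-\lambda_k\Big)<0 .$$

So every profitable deviation lowers $\mathsf{Pot}$ lexicographically, and a lexicographic minimizer is an NE. ∎

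For rates that are rational or infinite, (iv) can be decided in polynomial time. One computes the components and rejects the table if an infinite rate occurs within one. Otherwise, one tests the feasibility of the linear system $\lambda\ge0$, $\lambda_k\ge1+\sum_{l\sim k}g_i(k,l)\lambda_l$. If $D(g)$ is acyclic, (iv) holds with $\lambda=\mathbf 1$.

### E. Conditions without rates

Call the priorities *acyclic* if the union of the relations $>_i$, restricted to the joint labels, has no directed cycle. Equivalently, one total order on the joint labels extends every player's priorities among them. Condition (Z2) excludes only cycles of length two.

For acyclic priorities, the union has no cycle on all of $K$ either. Both arcs of a cycle at a personal label belong to its holder, so transitivity excludes such a label from a shortest cycle.

**Corollary 12** (Repair and extension of [1]). If the priorities are acyclic, every compact game that satisfies (1) for all pairs of labels has a Pareto optimal NE.

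*Proof.* Put $g_i(k,l)=\infty$ if $k>_i l$, and zero otherwise. Then $D(g)$ is acyclic.

A profitable deviation of $i$ lowers some metric of $i$, so (1) gives $V_{-i}^l\le0$ for all $l$. Thus $v_i^k<0$ implies $V^k<0$, and some total is nonzero. If $V^l>0$, then $l\in K_i$ and $v_i^l>0$, so some $k>_i l$ has $V^k<0$. Hence the game obeys $\mathcal C(g)$.

The same reasoning applies to any improving vector that is zero on the other players' coordinates. The result follows from Thm. 11 and Cor. 9. ∎

We next ask which pairs need to be jointly communal. Call a label $k$ *aligned* in a game if $V^k$ and $v_i^k$ have the same sign (negative, zero or positive) in every deviation of every holder $i$. This is a variant of the communal costs of [3], and it concerns one label at a time. Personal labels are always aligned.

Let $J$ be a symmetric set of pairs of distinct joint labels. Let $D_J$ be the graph on $K$ with an arc $k\to l$ whenever $(k,l)\notin J$ and $k\rhd_i l$ for some $i$.

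**Corollary 13** (Aligned labels). Consider the games in which all labels are aligned and (2) holds for the pairs in $J$.

1. If $D_J$ is acyclic, every compact game of this kind has an NE. For $J=\emptyset$, it has a Pareto optimal NE.
2. If $D_J$ has a cycle, some finite game of this kind has no NE.

*Proof.* 1) Put $g_i(k,l)=\infty$ if $k\rhd_i l$ and $(k,l)\notin J$, and zero otherwise. Then $D(g)=D_J$.

By alignment, a profitable deviation of $i$ has a nonzero total. Suppose that $V^l>0$. If $l\in K_i$, then $v_i^l>0$, so there is $k>_i l$ with $v_i^k<0$. If $l\notin K_i$, then $l$ is joint, and we take any $k$ with $v_i^k<0$. In both cases $k\rhd_i l$ and $V^k<0$, while (2) shows that $(k,l)\notin J$. So (3) holds and Thm. 11 applies. For $J=\emptyset$, the rule contains the one used for Cor. 12, so Cor. 9 applies too.

2) For each arc $k\to l$ of a cycle, choose $i$ with $k\rhd_i l$ and take the vector $\bar e^{\,l}-\bar e^{\,k}\in I_i$. These vectors sum to zero, so at least two players occur. Halve vectors until these players have equally many, let them take turns, and apply Lemma 7.

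By property 1 of that lemma, coordinates with the same label have the same sign in every effect. So all labels are aligned. Two joint labels change in opposite directions only if an arc of the cycle joins them, and such a pair is not in $J$. Hence (2) holds on $J$. ∎

## IV. Trajectory Driving Games

We now take the actions to be trajectories. Time, comfort and lane keeping are personal, while collision and clearance are joint. Throughout this section, every player holds every joint label.

### A. Equilibria with pairwise costs

Call a game *pairwise* if its joint metrics have the form

$$m_i^k(\gamma)=\sum_{j\ne i}c_{ij}^k(\gamma_i,\gamma_j),\qquad c_{ij}^k(\gamma_i,\gamma_j)=c_{ji}^k(\gamma_j,\gamma_i)\ge0 .$$

Acyclicity remains the exact condition within this narrower class.

**Proposition 14.** If the priorities are acyclic, every compact pairwise game has a Pareto optimal NE. Otherwise, some finite pairwise game has no NE.

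*Proof.* A deviation of $i$ has $V^k=2v_i^k$ for joint $k$, so all labels are aligned. The relations $\rhd_i$ and $>_i$ coincide here. The first claim is therefore Cor. 13 with $J=\emptyset$.

For the second, take a shortest cycle of joint labels $k_t>_{i_t}k_{t+1}$, $t\in\mathbb Z_q$. Its labels are distinct, and $i_{t-1}\ne i_t$ by transitivity. Let player $i_t$ control a bit $x_t$, where one player may control several bits. Players without a bit have a single action.

For $t\ne0$, let the cost with label $k_t$ between $i_{t-1}$ and $i_t$ be one if $x_t\ne x_{t-1}$ and zero otherwise. For $t=0$, exchange these two values. All other costs and all personal metrics are zero.

At every profile the $q$ costs have an odd sum, so the cost with some label $k_t$ equals one. Flipping $x_t$ lowers this metric of player $i_t$ and otherwise affects only the label $k_{t+1}$. This deviation is profitable. ∎

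In the case study of [1], preferences A, B and D keep collision and clearance as separate metrics, and all rank collision higher. If these two costs are pairwise, Prop. 14 gives a Pareto optimal NE for any compact sets of trajectories with lower semicontinuous metrics. In contrast, (1) fails as soon as a vehicle can save time while raising the others' total clearance cost.

### B. Conflicting priorities

Suppose that there are $q\ge2$ joint labels, all ranked above the personal ones. Suppose also that each joint label is ranked above all the others by some player. Then (Z2) fails for every pair of joint labels. Put $g_i(k,l)=r<\infty$ whenever $k>_i l$ and both labels are joint.

If $r(q-1)<1$, then (4) holds with $\lambda=\mathbf 1$. On the other hand, the matrix with entry $r$ between distinct joint labels and zero elsewhere is a selection matrix with spectral radius $r(q-1)$. By Thm. 11, an NE is guaranteed exactly when

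$$r<\frac1{q-1}.$$

The following game shows the failure at $q=3$ and $r=1/2$. Three players choose bits and share the same three metric values. Player $i$ ranks label $i$ above the other two.

| Profiles | Metric values |
|---|---|
| 000, 111 | (2, 1, 0) |
| 100, 011 | (0, 2, 1) |
| 110, 001 | (1, 0, 2) |
| 010, 101 | (3, 3, 3) |

Along $000\to100\to110\to111\to011\to001\to000$, the deviator lowers its top metric by two and raises each other metric by one. Every deviation from the two remaining profiles lowers all metrics. These are all the profitable deviations, so the game obeys the rule and has no NE. Every cycle of $D(g)$ has a product of rates at most $1/4$, so testing the cycles one at a time would miss this failure.

### C. Discussion

Our necessity statements concern classes of games. A particular game may have an NE even though a rule that it obeys gives no guarantee. Moreover, the joint metrics built in Lemma 7 may depend on all players' actions. If one also prescribes which players can influence which metrics, the sufficient conditions remain valid, but we do not claim that they remain necessary.

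## V. Conclusions

A scale-invariant coupling rule guarantees pure equilibria in finite posetal games exactly when it admits a linear lexicographic potential. The same potential then covers compact games with lower semicontinuous metrics. For rate tables the criterion is a spectral inequality, which measures how much disagreement about priorities the players can afford.

Two questions remain open. One is to find the exact rate threshold on a prescribed interaction network. The other is to treat preferences with indifference thresholds, for which Lemma 3 can fail.
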